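# Order and Independence in Belief Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mata Díaz and Pino Pérez merge lists of epistemic states instead of multisets, so that dictators can be expressed. We ask how much of the order of a list their postulates allow an operator to use, when societies can be arbitrarily large. We prove that the beliefs produced by a fusion or quasifusion operator depend on three things only: the frequencies of the states, the order of their first occurrences and the order of their last occurrences. For operators on lists, this dependence is equivalent to a unanimity postulate for groups. No symmetry among worlds is assumed. Two classifications follow. First, each way of revising single states extends to exactly two dictatorial fusion operators. Second, without Standard Domain, we determine the fusion and quasifusion operators that satisfy Independence. The list is explicit, except on blocks of two worlds in the quasifusion case. With at least two propositional variables, it has two members for Dalal's revision and eleven for drastic revision, seven of the eleven being fusion operators.

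**Keywords:** Belief merging, epistemic states, anonymity, Independence, dictators, shuffle of words

## 1 Introduction

In logic-based merging, as axiomatized by Konieczny and Pino Pérez [9], the input is a multiset of belief bases. The sources are therefore anonymous. To obtain an epistemic form of Arrow's theorem [1], Mata Díaz and Pino Pérez [12] gave up this feature. Their agents are linearly ordered, and two societies must obtain the same beliefs when they present the same list of epistemic states. Permuting the list may change the result.

This seems to leave a wide range of operators between the anonymous ones and the dictatorial ones. One might let the influence of an agent decrease gently with its position, or let the middle agent break ties. The following example suggests that the range is narrow.

*Example 1.* Four doctors, listed by seniority, examine a patient. Three are in epistemic state $A$ and one is in state $C$. Can it matter whether the dissenter is second or third? Consider eight doctors in the states
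$$A\,A\,C\,A\,A\,C\,A\,A.$$
The groups $\{1,3,4,5\}$ and $\{2,6,7,8\}$ both present the list $ACAA$. The groups $\{1,2,3,7\}$ and $\{4,5,6,8\}$ both present $AACA$. By the fusion postulates, when two groups reach the same beliefs, so does their union. Hence $ACAA$ and $AACA$ give the same beliefs.

Our question is how far this goes: *what can a fusion operator see of the order of the agents?* The answer is that, besides the frequencies of the states, it sees only the order in which they first appear and the order in which they last appear. The reason is combinatorial. Any two lists that agree on these data are linked by one large society, as in Example 1.

We then turn to the social postulates. The authors of [12] ask for a characterization of dictatorial operators, and we give one for fusion operators. For quasifusion operators we show that a dictator in a single society of at least three agents forces a dictator in every society. Their impossibility theorem says that Independence implies dictatorship under Standard Domain and the Pareto condition. We describe the independent fusion and quasifusion operators with no domain hypothesis. They split the worlds into ranked blocks, use vetoes between blocks, and follow one of at most eleven rules inside each block of three or more worlds.

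Several earlier works are close to ours. In the anonymous setting, the reduction of a profile to its frequencies is immediate, and it is the starting point of Smith [14] and Young [15]. On the unrestricted domain, Independence and the strong Pareto condition are known to give serial dictatorships [5], and Mossel and Tamuz [13] describe the functions that satisfy Arrow's conditions. Kalai and Muller [8] characterize the domains of strict preferences that admit a nondictatorial Arrovian rule. For two-level preferences, see Ju [7] and the characterization of approval voting by Maniquet and Mongin [11]. Six of our operators for drastic revision have the same shape as the six term orders on $K[x_1,x_2,\dots]$ that are invariant under increasing maps, classified by Lindner [10].

On the combinatorial side, D'Alessandro, Richomme and Varricchio [3] describe the shuffles of copies of certain words. Our construction of the linking society adapts the argument used by Fraca and Haddad [4] for reachability in continuous Petri nets. Hofman and Lasota [6] study related equations with ordered data.

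Section 2 recalls the framework. Section 3 answers the main question, and Section 4 treats dictators and Independence. Section 5 applies the classification to particular revisions, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

Words are finite and nonempty. Concatenation is written by juxtaposition. A word $z$ is a *shuffle* of $u_1,\dots,u_k$ if its positions can be partitioned into $k$ sets that spell these words. If all the $u_i$ equal $u$, then $z$ is a *shuffle power* of $u$.

We follow [12], and use the numbering of its arXiv version. Let $W$ be the set of worlds of a finite propositional language with at least two variables. An *epistemic space* is a set $\mathcal E$ of states with a map $B$ that gives each state a consistent formula, its *beliefs*. Every nonempty set of worlds is the set of models of some $B(E)$. The agents are the natural numbers, a *society* is a nonempty finite set of agents, and a *profile* gives a state to each member of a society.

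A *combination operator* maps a profile $\Phi$ and a constraint $E\in\mathcal E$ to a state $\nabla(\Phi,E)$. We identify operators whose results always have equivalent beliefs. We assume throughout:

- **(ESF2)** Up to equivalence, $B(\nabla(\Phi,E))$ depends only on the models of $B(E)$ and on the word formed by the states of $\Phi$, read in increasing order of the agents.

We can thus treat profiles as words over $\mathcal E$. Dividing a society into groups amounts to writing its profile as a shuffle. In the next two postulates, $\Phi$ is any shuffle of $\Psi$ and $\Psi'$.

- **(ESF7)** $B(\nabla(\Psi,E))\wedge B(\nabla(\Psi',E))\vdash B(\nabla(\Phi,E))$.
- **(ESF8W)** If that conjunction is consistent, then $B(\nabla(\Phi,E))\vdash B(\nabla(\Psi,E))\vee B(\nabla(\Psi',E))$.

We use the two main classes of operators in their semantic form. An *assignment* maps each word $\Phi$ to a total preorder $\succeq_\Phi$ on $W$. It *represents* $\nabla$ if the models of $B(\nabla(\Phi,E))$ are always the $\succeq_\Phi$-maximal models of $B(E)$. Let $[a:b]_\Phi$ be $1$, $0$ or $-1$ according as $a\succ_\Phi b$, $a\simeq_\Phi b$ or $b\succ_\Phi a$. Consider these properties.

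- **(F1)** The map $E\mapsto\succeq_E$ on one-agent profiles is injective.
- **(F2)** If the beliefs of the states in $\Phi$ have common models, these are exactly the maximal worlds of $\succeq_\Phi$.
- **(F3)** If $\Phi$ is a shuffle of $\Psi$ and $\Psi'$, then $[a:b]_\Phi$ lies weakly between $[a:b]_\Psi$ and $[a:b]_{\Psi'}$.
- **(F4)** If moreover $[a:b]_\Psi=0$, then $[a:b]_\Phi=[a:b]_{\Psi'}$.

Here (F3) restates Properties 3 and 4′ of [12], and (F3) with (F4) restates Properties 3 and 4. By [12, Theorems 2 and 3], the *quasifusion operators* are those represented by an assignment with (F1)–(F3), and the *fusion operators* are those represented by one with (F1)–(F4). The assignment is unique. Both classes satisfy (ESF7) and (ESF8W).

A *revision* is an injective map $E\mapsto\succeq_E$ from states to total preorders such that the maximal worlds of $\succeq_E$ are the models of $B(E)$. Each quasifusion operator extends a unique revision. A revision is *drastic* if every $\succeq_E$ has at most two levels.

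Let $\Phi_{ab}$ be the word over $\{+,0,-\}$ that lists the comparisons of $a$ with $b$ made by the individual agents. We identify these letters with $1,0,-1$. The social postulates have the following semantic forms [12, Observation 1, Propositions 8 and 10].

- *Standard Domain:* every total preorder on three worlds is the restriction of some $\succeq_E$.
- *Independence:* for each pair $a,b$, the value $[a:b]_\Phi$ depends only on $\Phi_{ab}$.
- An agent $d$ is a *dictator* in a society if $a\succ_{\Phi(d)}b$ implies $a\succ_\Phi b$ for all profiles $\Phi$ of that society. An operator is *dictatorial* if every society has a dictator.

## 3 What an operator sees of a profile

### 3.1 A unanimity postulate for groups

The Unanimity postulate of [12] concerns a society of identical agents. We extend it to a society of identical groups.

- **(ESF-GU)** If $\Phi$ is a shuffle power of $\Psi$, then $B(\nabla(\Phi,E))\equiv B(\nabla(\Psi,E))$ for all $E$.

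This says nothing directly about groups that differ.

**Proposition 1.** *Postulates (ESF2), (ESF7) and (ESF8W) imply (ESF-GU).*

### 3.2 Representation theorem

**Definition 1 (Signature).** The *signature* of a word consists of the relative frequency of each letter, the list of its distinct letters in order of first occurrence, and the list of its distinct letters in order of last occurrence.

**Theorem 1 (Common shuffle powers).** *Two words have a common shuffle power if and only if they have the same signature.*

**Theorem 2 (Representation by signatures).** *A combination operator with (ESF2) satisfies (ESF-GU) if and only if*
$$B(\nabla(\Phi,E))\equiv B(\nabla(\Psi,E))$$
*for every $E$ and all profiles $\Phi,\Psi$ with the same signature. In particular, this equivalence holds for every fusion or quasifusion operator.*

Thus much of the anonymity removed by (ESF2) comes back.

**Corollary 1.** *Let $\nabla$ satisfy (ESF2) and (ESF-GU).*

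1. *Exchanging the states of two consecutive agents preserves the resulting beliefs, unless both are the first holders of their states or both are the last holders.*
2. *The rearrangements of a profile with $k$ distinct states give, under a fixed constraint, at most $(k!)^2$ inequivalent beliefs, whatever the number of agents.*
3. *If $\nabla$ is a fusion operator, the indifference relation $\simeq_\Phi$ depends only on the frequencies in $\Phi$.*
4. *Suppose that large majorities prevail: for all $\Phi,\Psi,E$ there is $k$ with $B(\nabla(\Phi\Psi^k\Phi,E))\vdash B(\nabla(\Psi,E))$. Then the resulting beliefs depend on the profile only through its frequencies.*

No part of the signature can be discarded, even for fusion operators.

**Proposition 2.** *Let the states be the total preorders on $W$, with beliefs given by their maximal worlds. Any two profiles of linear orders with different signatures receive different preorders from some fusion operator.*

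## 4 Dictators and Independence

### 4.1 Dictatorial operators

Fix a revision. Its two *serial operators* compare $a$ and $b$ as does the first, respectively the last, agent who is not indifferent between them. If there is no such agent, they tie the two worlds.

**Theorem 3 (Dictators).**

1. *Suppose that a quasifusion operator has a dictator in one society of at least three agents. Then either the first agent is a dictator in every society, or the last agent is.*
2. *The dictatorial fusion operators that extend a given revision are exactly its two serial operators. In particular, every dictatorial fusion operator satisfies Independence.*

The existence of dictatorial fusion operators, conjectured in [12], is the easy half of the second statement.

### 4.2 Rules for a pair of worlds

A word over $\{+,0,-\}$ is *mixed* if it contains both $+$ and $-$. We write $-u$ for $u$ with these two letters exchanged.

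**Definition 2 (Rule).** A *rule* is a map $s$ from words over $\{+,0,-\}$ to $\{1,0,-1\}$ such that:

- **(R1)** if $u$ is not mixed, $s(u)$ is the sign of the sum of its letters;
- **(R2)** if $z$ is a shuffle of $u$ and $v$, then $s(z)$ lies weakly between $s(u)$ and $s(v)$.

The rule is *strict* if, in (R2), $s(u)=0$ implies $s(z)=s(v)$.

**Proposition 3.** *An assignment that extends a revision represents an independent quasifusion operator if and only if, for all distinct $a,b$, there is a rule $s_{ab}$ with $[a:b]_\Phi=s_{ab}(\Phi_{ab})$ for every $\Phi$. The operator is a fusion operator if and only if all these rules are strict.*

Necessarily $s_{ba}(u)=-s_{ab}(-u)$. By (R1), a rule is determined by its values on mixed words. For a mixed word $u$ we use the following notation:

- $\rho(u)$ is the number of letters $+$ divided by the number of letters $-$;
- $f(u)$ and $l(u)$ are the first and last nonzero letters;
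- $f_0(u)$ and $l_0(u)$ are the first and last letters, which may be $0$.

**Proposition 4.** *The strict rules are exactly those given on mixed words by one of the following:*

1. *a* veto*: the constant $1$ or the constant $-1$;*
2. *a* serial rule*: $f$ or $l$;*
3. *a* quota rule*: for some real $\theta>0$, the sign of $\rho-\theta$ when $\rho\ne\theta$, and one fixed function among $0,\pm1,\pm f,\pm l$ when $\rho=\theta$.*

### 4.3 The independent operators

It remains to decide which families of rules give transitive results.

**Definition 3 (Admissible partition).** Let $(W_1,\dots,W_k)$ be an ordered partition of $W$ into nonempty *blocks*, and let $\beta(w)$ be the index of the block of $w$. The partition is *admissible* for a revision if
$$z\succeq_E x\ \Longrightarrow\ z\succeq_E y$$
for every state $E$ and all distinct $x,y,z$ with $\beta(x)\le\beta(y)\le\beta(z)$ and $\beta(x)<\beta(z)$.

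The partition with one block is always admissible. A block is *dichotomous* if every $\succeq_E$ has at most two levels on it. *Majority with tie-break $t$* gives a mixed word the sign of $\rho-1$ if $\rho\neq1$, and the value of $t$ if $\rho=1$.

**Theorem 4 (Classification).** *Fix a revision. The independent quasifusion operators that extend it are obtained, each exactly once, by choosing an admissible partition and rules as follows.*

1. *If $\beta(a)<\beta(b)$, then $s_{ab}$ is the veto $1$.*
2. *A block of two worlds uses any rule that is not a veto.*
3. *A block of three or more worlds uses the same rule for all its ordered pairs. This rule is $f$ or $l$ or, if the block is dichotomous, majority with one of the nine tie-breaks $0,\pm f,\pm l,\pm f_0,\pm l_0$.*

*The operator is a fusion operator if and only if each block of two worlds uses a serial or quota rule, and no larger block uses $\pm f_0$ or $\pm l_0$.*

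Call a revision *unbiased* if, for all distinct worlds $x,z$, some state $E$ satisfies $z\succeq_E x$ and $z\not\models B(E)$. This is much weaker than Standard Domain.

**Corollary 2.** *Fix an unbiased revision.*

1. *If it is not drastic, the only independent quasifusion operators that extend it are the two serial operators. For fusion operators extending it, Independence is therefore equivalent to dictatorship.*
2. *If it is drastic, exactly eleven independent quasifusion operators extend it, and seven of them are fusion operators.*

## 5 Concrete examples

**Standard Domain.** For distinct $x,y,z$, some state has $y\succ z\succ x$. So the revision is unbiased and not drastic. This covers the space of all total preorders, with each state assigned to itself.

In the remaining examples the states are the consistent formulas, up to equivalence.

**Dalal's revision** [2]. Worlds are ranked by their Hamming distance to the models of the formula. The formula that excludes only $x$ and $z$ puts both at distance one, so the revision is unbiased. A complete formula gives at least three levels. Hence Independence forces a serial operator. This includes the case of two variables, where Standard Domain fails [12, Theorem 4].

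**Drastic revision.** All countermodels are tied, so the revision is unbiased. Majority ranks the worlds by the number of formulas that they satisfy. With tie-break $0$ this is the familiar sum of drastic distances, that is, approval voting. With tie-break $f$, the first agent is a dictator in societies of two agents, and larger societies have no dictator. So the bound of three agents in Theorem 3 is needed.

**Revision by a fixed list.** Enumerate $W$. Put the models of the formula on top, and rank the other worlds strictly in the order of the enumeration. A world can then be at least as plausible as an earlier one only if it is a model. So every partition into consecutive intervals is admissible.

The partition into singletons gives an anonymous independent fusion operator. It puts the common models of the profile on top, if there are any, and follows the enumeration on the other worlds. A partition with a block of two worlds gives a different operator for each $\theta$.

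**Table 1.** Number of operators extending each revision.

| Revision | Independent quasifusion | Independent fusion | Dictatorial fusion |
|---|---|---|---|
| Any with Standard Domain | 2 | 2 | 2 |
| Dalal | 2 | 2 | 2 |
| Drastic | 11 | 7 | 2 |
| Fixed list | $2^{\aleph_0}$ | $2^{\aleph_0}$ | 2 |

## 6 Final remarks and perspectives

Under the fusion postulates, passing from multisets to lists gives an operator only two more pieces of information: the orders of first and last occurrence. This is enough for serial dictatorship and for breaking ties by seniority. It is not enough for an influence that varies gradually with position. A model of graded reliability must record reliability in the states, or weaken (ESF2), or give up even (ESF-GU).

The proofs use arbitrarily large societies. We have not tried to minimize the society built for Theorem 1, and its least size would show how much survives when the number of agents is bounded. We have also not listed the non-strict rules. In Theorem 4 this affects only the blocks of two worlds of quasifusion operators.

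## A Proofs

**Proof of Proposition 1.** Suppose that two profiles give beliefs equivalent to $\varphi$, which is consistent. By (ESF7), $\varphi$ entails the beliefs given by any shuffle of them, and (ESF8W) gives the converse entailment. Induct on the number of copies of $\Psi$. ∎

**Proof of Theorem 1.** A shuffle power of $u$ has the frequencies of $u$. If $a$ first occurs before $b$ in $u$, then every $b$ in the shuffle is preceded by an $a$ of its own copy. Last occurrences are symmetric. So shuffle powers preserve the signature, which proves necessity.

Now let $u$ and $v$ have the same signature. Replacing them by $u^{2|v|}$ and $v^{2|u|}$, we may assume that they have the same length $n\ge2$ and the same number $n_a$ of occurrences of each letter $a$.

We write a word letter by letter, assigning each letter both to a copy of $u$ and to a copy of $v$. For $1\le i<n$, a counter $X_i$ records how many copies of $u$ have received exactly $i$ letters. Counters $Y_i$ do the same for $v$.

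A *move* is a pair $(i,j)$ with $u_i=v_j$. It writes this letter, subtracts one from $X_{i-1}$ and $Y_{j-1}$, and adds one to $X_i$ and $Y_j$. Operations on the indices $0$ and $n$ are omitted, since they correspond to opening a new copy and finishing a copy. A sequence of moves is *legal* from a vector of counters if no counter becomes negative. Any nonempty legal sequence from $\mathbf 0$ to $\mathbf 0$ writes a common shuffle power. We build one in three parts.

*Opening.* Call a counter *reachable* if some legal sequence from $\mathbf 0$ leaves it positive. Legal sequences from $\mathbf 0$ can be concatenated, and their effects add. So one such sequence $\alpha$ leaves all reachable counters positive.

Let $i$ be the least index with $X_i$ unreachable, or $n$ if there is none. Define $j$ likewise for the $Y$ counters. Any move $(i',j')$ with $i'\le i$ and $j'\le j$ is legal after $\alpha$.

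Suppose that $i<n$. Then $u_i$ does not occur in $v_1\cdots v_j$, since otherwise some move $(i,j')$ would make $X_i$ positive. As $u_i$ does occur in $v$, we have $j<n$. For the same reason, $v_j$ does not occur in $u_1\cdots u_i$. So the letters $u_i$ and $v_j$ first occur in opposite orders in $u$ and $v$, a contradiction. Thus $i=n$, and symmetrically $j=n$. Hence $\alpha$ leads from $\mathbf 0$ to a vector $\mu$ with all entries at least $1$.

*Closing.* Apply the same argument to the reversed words, using the orders of last occurrence, and reverse time. This gives a legal sequence $\omega$ that leads to $\mathbf 0$ from a vector $\nu$ with all entries at least $1$.

*Middle.* Consider the multiset that contains each move $n!/n_a$ times, where $a$ is the letter it writes. Each index occurs $n!$ times as a first coordinate and $n!$ times as a second coordinate. So the total effect is zero. A large multiple of this multiset contains all the moves of $\alpha$ and $\omega$ together, with multiplicity. List the remaining moves in any order as $\eta$. The effect of $\eta$ is $\nu-\mu$.

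Take an integer $R\ge\max(1,|\eta|)$ and consider $\alpha^R\eta^R\omega^R$. The first part is legal and leads to $R\mu$. After $t\le R$ repetitions of $\eta$ the vector is $(R-t)\mu+t\nu$, whose entries are at least $R$. A move lowers each counter by at most one, so every repetition of $\eta$ is legal. Finally, $\omega^R$ leads legally from $R\nu$ to $\mathbf 0$. ∎

**Proof of Theorem 2.** Under (ESF-GU), two profiles with the same signature give the same beliefs as their common shuffle power. The converse holds because shuffle powers preserve signatures. The last statement follows from Proposition 1. ∎

**Proof of Corollary 1.** The exchanges allowed in (1) preserve the signature. In (2) there are at most $(k!)^2$ signatures.

If $\Phi$ and $\Psi$ have the same frequencies, then $\Phi\Psi^k\Phi$ has the signature of $\Phi$. For (3), if $[a:b]_\Phi=0$, then (F4) gives $[a:b]_\Psi=[a:b]_{\Phi\Psi\Phi}=0$. For (4), we get $B(\nabla(\Phi,E))\vdash B(\nabla(\Psi,E))$, and the converse follows by symmetry. ∎

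**Proof of Proposition 2.** Let $r_E$ be a ranking function for the state $E$. For positive weights $\lambda(E)$, rank the worlds by $\sum_i\lambda(E_i)r_{E_i}(w)$. This assignment extends the identity revision and satisfies (F3) and (F4). These imply (F2) [12, Proposition 1].

Suppose that the frequencies in $\Phi$ and $\Psi$ differ. Some $E$ is more frequent in $\Phi$ than in $\Psi$, and some $E'$ is less frequent. These are distinct linear orders, so $a\succ_Eb$ and $b\succ_{E'}a$ for some $a,b$. Choose $\lambda(E)$ and $\lambda(E')$ so that the two states together favour $a$ in $\Phi$ and $b$ in $\Psi$. Taking all other weights small separates the profiles.

Suppose that the frequencies agree, but $E$ and $E'$ first occur in opposite orders. Combine lexicographically, from first to last, the preorders of the agents who hold $E$ or $E'$, and break any ties by the sum above. This again extends the identity revision and satisfies (F3) and (F4), whose conjunction is preserved by lexicographic combination. It gives $E$ on one profile and $E'$ on the other. Last occurrences are symmetric. ∎

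**Proof of Theorem 3.** (1) By (ESF2), some position $d$ is dictatorial in all words of some length $n\ge3$. Fix distinct worlds $a,b$, and call a profile $\Phi$ *positive* if $a\succ_\Phi b$. By (F3), both the positive and the non-positive profiles are closed under shuffles. Let $A$ be any state with $a\succ_Ab$, and let $C$ be a state with $b\succ_Ca$.

Suppose that $1<d<n$. The word with $A$ at position $d$ and $C$ elsewhere is positive. Add $(n-1)^2-1$ copies of $A$, at least one at each end. The result is positive. It has the signature of the word with $C$ at position $d$ and $A$ elsewhere, which is not positive. This contradicts Theorem 2.

By symmetry we may thus assume $d=1$. Suppose that some profile $\Phi$ beginning with $A$ is not positive. The word $CA^{n-1}$ is not positive, so neither is $\Phi(CA^{n-1})^k$. The latter has the signature of
$$A^{k(n-1)-1}\,\Phi\,C^kA.$$
Cut the suffix $\Phi C^kA$ into pieces of length $n-1$, one of which may be shorter. Complete each piece on the left to length $n$ with letters $A$ from the prefix. This needs at most $(|\Phi|+k+1)/2+n$ letters, and the prefix has at least $2k-1$. So it is possible for large $k$. The displayed word is then a shuffle of words of length $n$ beginning with $A$ and of single letters $A$. It is therefore positive, a contradiction. Hence the first agent is a dictator in every society.

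(2) Suppose that the first agent is always a dictator. By (F4), the agents who are indifferent between $a$ and $b$ can be deleted when these worlds are compared. The first remaining agent decides, and if none remains the worlds are tied. So the operator is serial. The case of the last agent is symmetric.

Conversely, the serial assignments are lexicographic combinations of total preorders, and they are given by the strict rules $f$ and $l$. By Proposition 3 they represent independent fusion operators, and they are clearly dictatorial. ∎

**Proof of Proposition 3.** Independence says that the functions $s_{ab}$ exist. Every word occurs as $\Phi_{ab}$, using states whose beliefs have the models $\{a\}$, $\{a,b\}$ and $\{b\}$. For an unmixed word these beliefs are jointly consistent, so (F2) gives (R1).

Conversely, assume (R1) and let $a$ be a common model of the beliefs in $\Phi$. Then $\Phi_{ab}$ contains no $-$, and it contains a $+$ exactly when $b$ is not a common model. This gives (F2). Finally, (F3) translates into (R2), and (F4) into strictness. ∎

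**Proof of Proposition 4.** The first letter of a shuffle is the first letter of one of its parts, and likewise for the last letter. The quantity $\#(+)-\theta\,\#(-)$ is additive. These facts show that serial and quota rules are strict rules. For vetoes this is immediate.

Let $s$ be strict. Zeros can be deleted, so consider mixed words without zeros. By (R2) and Theorem 1,
$$s(u)=F(\rho(u),f(u),l(u))$$
for some function $F$. Every positive rational ratio occurs with every pair of end letters.

If $F(\rho,p,q)\ge0$ and $\rho'>\rho$, then $F(\rho',p,q)=1$. Indeed, one can take a suitable concatenation power of a witness and insert letters $+$ in its interior. So there is $\theta_{pq}\in[0,\infty]$ such that $F(\cdot,p,q)$ is $-1$ below $\theta_{pq}$ and $1$ above it.

If $u$ and $v$ have the same value, so does $vu^kv$. This word has the end letters of $v$, and its ratio tends to $\rho(u)$. For the value $1$, this shows that any finite $\theta_{pq}$ is the least of the four thresholds. For the value $-1$, it shows that any nonzero $\theta_{pq}$ is the greatest. So there are two cases:

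- (a) all four thresholds equal some $\theta\in(0,\infty)$;
- (b) all four lie in $\{0,\infty\}$, so that $F$ is nowhere zero and does not depend on $\rho$.

In case (a) with $\theta$ irrational we are done. Otherwise put $G(p,q)=F(\theta,p,q)$, taking $\theta=1$ in case (b). Let $u,v$ have ratio $\theta$. If $s(u)=0$, then $s(v)=s(uvu)=s(u)$. So $G$ is zero everywhere or nowhere.

In the latter case, concatenation shows that $G(p,q)=G(p',q')$ implies $G(p,q')=G(p,q)$. Hence $G^{-1}(1)$ and $G^{-1}(-1)$ are product sets that partition $\{+,-\}^2$. This leaves $G=\pm1,\pm p,\pm q$, and settles case (a).

In case (b), $G=-p$ would give $s(-+)=1$ and $s(+-+)=-1$, against (R2). Symmetrically $G\neq-q$. The vetoes and the serial rules remain. ∎

For Theorem 4 we also need the rough shape of a rule that may not be strict.

**Lemma 1.** *Let $s$ be a rule. On mixed words, each of the conditions $s(u)>0$ and $s(u)\ge0$ has one of five types:*

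- always: *it holds for all $u$;*
- never: *it holds for no $u$;*
- first: *it is equivalent to $f(u)=1$;*
- last: *it is equivalent to $l(u)=1$;*
- quota: *for some real threshold $\theta>0$, it holds if $\rho(u)>\theta$ and fails if $\rho(u)<\theta$.*

*Proof.* On words without zeros, put $\sigma(u)=1$ if $s(u)>0$, and $\sigma(u)=-1$ otherwise. Both classes are closed under shuffles. So $\sigma$ extends, by ignoring zeros, to a strict rule. Proposition 4 gives the type of $s>0$ on words without zeros.

Let $u$ be mixed, and let $u^\circ$ be $u$ without its zeros. By (R2), $s(u)$ lies between $0$ and $s(u^\circ)$. So if the condition fails for $u^\circ$, it fails for $u$.

Suppose that it holds for $u^\circ$, with $\rho(u)>\theta$ if the type is quota. For $k\ge3$, remove from $u^k$ all zeros and one $+$ of the second copy. The removed word has value $1$ by (R1). The remaining word has the end letters of $u^\circ$ and a ratio tending to $\rho(u)$, so its value is $1$ for large $k$. Hence $s(u)=s(u^k)=1$.

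For the condition $s\ge0$, apply this to the rule $u\mapsto-s(-u)$ and take complements. ∎

**Proof of Theorem 4.**

*Necessity.* Let $s_{ab}$ be the rules of an independent quasifusion operator. By Lemma 1, each statement $a\succ_\Phi b$ or $a\succeq_\Phi b$ has a type. The statements $a\succeq b$ and $b\succ a$ are complementary. So either one has type always and the other never, or both have the same type among first, last and quota, with reciprocal thresholds in the quota case.

Let $\bar w$ be a state whose beliefs exclude only $w$. In $\Phi_{ab}$, the state $\bar b$ contributes $+$, the state $\bar a$ contributes $-$, and any other $\bar w$ contributes $0$.

We will use the following fact. In a set of at least three worlds, any two ordered pairs of distinct worlds are connected by steps that change one coordinate, as in $(a,b),(a,c),(b,c),(b,a)$.

*Step 1: cycles.* For distinct $a,b,c$, consider the statements $a\succeq b$, $b\succeq c$ and $c\succ a$. We claim:

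> (∗) One of them has type never, or all have type first, or all have type last, or all have type quota with thresholds whose product is at least $1$.

If not, we make all three true, against transitivity. We use profiles over $\bar a,\bar b,\bar c$ in which $\bar w$ occurs $n_w>0$ times, so that the three pair words are mixed.

If all three types are quota and the product is below $1$, choose the multiplicities so that $n_b/n_a$, $n_c/n_b$ and $n_a/n_c$ exceed the respective thresholds.

Otherwise each of the types first, last and quota belongs to at most two of the statements. The requirements of each type are then acyclic. Begin the profile with the three states in an order that meets the requirements of type first. End it with the three states in an order that meets those of type last. In between, put $m$, $m^2$ and $m^3$ copies of the states, assigned so that the quota requirements hold for large $m$. This proves (∗).

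*Step 2: the partition.* Write $a\rhd b$ if $s_{ab}$ is the veto $1$. This relation is asymmetric. If $c\rhd a$, then $c\succ a$ has type always. By (∗), for every third world $b$, one of $a\succeq b$ and $b\succeq c$ has type never. That is, $b\rhd a$ or $c\rhd b$. So $\rhd$ is the strict part of a total preorder. Its classes form an ordered partition with $a\rhd b$ exactly when $\beta(a)<\beta(b)$. This gives items 1 and 2.

*Step 3: admissibility.* We claim that, for distinct $a,b,c$:

> (∗∗) If some state $E$ has $b\succ_Ea\succeq_Ec$, then $s_{ba}\le s_{bc}$ pointwise.

Use profiles made of $E$, $\bar b$ and a state with tautological beliefs. Then $\Phi_{ba}=\Phi_{bc}$, and this word is arbitrary. Also $a\succeq_\Phi c$ by (R1). Transitivity gives (∗∗).

Suppose that admissibility fails, so that $y\succ_Ez\succeq_Ex$ with $\beta(x)\le\beta(y)\le\beta(z)$ and $\beta(x)<\beta(z)$. Then $s_{yz}\le s_{yx}$. If $\beta(y)<\beta(z)$, then $s_{yz}$ is the greatest rule, so $y\rhd x$, which is false. Otherwise $\beta(x)<\beta(y)=\beta(z)$. Then $s_{yx}$ is the least rule, so $z\rhd y$, which is also false.

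*Step 4: the type of a large block.* From now on all worlds lie in one block of size at least three. No statement $a\succeq b$ has type never.

Suppose that some $a\succeq b$ has type always, and let $c$ be a third world. By (∗), $c\succ a$ has type never. By (∗) for the triple $(c,a,b)$, so has $b\succ c$. Hence $a\succeq c$ and $c\succeq b$ have type always. By connectedness, every mixed word gives a tie on every pair of the block. Take a state $E$ whose beliefs have the single model $b$, and name two other worlds so that $a\succeq_Ec$. The profile $E\,\bar b\,\bar c$ ties $b$ with both $a$ and $c$, yet gives $a\succ c$ by (R1). This is impossible.

So the types always and never do not occur in the block. By (∗), the statements $a\succeq b$, $b\succeq c$ and $a\succeq c$ have the same type. By connectedness, all statements in the block have the same type. If it is first or last, all the rules equal $f$ or all equal $l$, and we are done with this block.

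*Step 5: quotas.* Otherwise let $\theta_{ab}$ be the threshold of $a\succeq b$. By (∗), $\theta_{ab}\theta_{bc}\ge\theta_{ac}$. Since $a\succ b$ implies $a\succeq b$, we have $\theta_{ab}\theta_{ba}\le1$. Therefore
$$\theta_{ac}\ \ge\ \theta_{ab}\theta_{ba}\theta_{ac}\ \ge\ \theta_{ab}\theta_{bc}\ \ge\ \theta_{ac}.$$
So $\theta_{ac}=\theta_{ab}\theta_{bc}$, and $\theta_{ab}$ is also the threshold of $a\succ b$.

Suppose that some state has $a\succ_Eb\succ_Ec$. Take $m$ copies of $E$, $n_a$ of $\bar a$ and $n_b$ of $\bar b$, with
$$\frac{\theta_{ab}}{1+\theta_{bc}}<\frac{n_b}{n_a}<\theta_{ab},\qquad \theta_{bc}\frac{n_b}{n_a}<\frac m{n_a}<\theta_{ac}.$$
The ratios of the three pair words are $(m+n_b)/n_a>\theta_{ab}$, then $m/n_b>\theta_{bc}$, and $m/n_a<\theta_{ac}$. This gives the cycle $a\succ b\succ c\succ a$. Hence the block is dichotomous.

A state whose beliefs have the single model $b$ therefore ties all other worlds of the block. By (∗∗), $s_{ba}=s_{bc}$, and hence also $s_{ab}=s_{cb}$. By connectedness all ordered pairs use one rule $s$. It satisfies $s(-u)=-s(u)$, so its threshold is $1$.

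*Step 6: tie-breaks.* Call a mixed word *balanced* if $\rho=1$. On balanced words without zeros, the function $\sigma$ in the proof of Lemma 1 is one of $\pm1,\pm f,\pm l$, by Proposition 4. Since $s(-u)=-s(u)$, the rule $s$ is one of $0,\pm f,\pm l$ on these words. Recall that $s(u)$ lies between $0$ and $s(u^\circ)$. In the first case, the tie-break is therefore $0$.

By left-right symmetry, it remains to treat the case $\varepsilon f$, with $\varepsilon=\pm1$. Then $s(u)\in\{0,\varepsilon f(u)\}$ for all balanced $u$. Let $T$ be the set of balanced words of value $0$.

*Claim. Let $u\in T$, and let $v$ be balanced and contain a $0$. If $v$ begins with $0$, or if $u$ does not, then $v\in T$.*

Changing signs, assume that $f(u)=f(v)=1$. Write $u=0^j{+}\,u'$ with $j\ge0$. By the hypothesis, there is a word $x$ with exactly one $+$, with at least $j$ zeros before it, and with the same list of first occurrences as $v$. For large $k$, choose a word $y$ such that $z=x\,u'\,y\,v$ has the letter counts of $v^k$. Then $z$ has the signature of $v$, so $s(z)=s(v)$ by Theorem 1.

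Remove from $z$ the copy of $u$ formed by $j$ initial zeros of $x$, its letter $+$, and $u'$. What remains is a balanced word whose first nonzero letter is $-$. By (R2), $s(z)\in\{0,-\varepsilon\}$. Since $s(v)\in\{0,\varepsilon\}$, the claim follows.

Suppose that some word of $T$ does not begin with $0$. By the claim, all balanced words containing a $0$ lie in $T$. Take four states whose beliefs have the models $\{a\}$, $\{b,c\}$, $\{a,b\}$ and $\{c\}$, in this order. As the block is dichotomous,
$$\Phi_{ab}={+}{-}00,\qquad\Phi_{bc}=00{+}{-},\qquad\Phi_{ac}={+}{-}{+}{-}.$$
So $a\simeq b\simeq c$ but $a\not\simeq c$, a contradiction. Hence, by the claim again, $T$ is empty or consists exactly of the balanced words beginning with $0$. The tie-break is $\varepsilon f$ or $\varepsilon f_0$, respectively. This completes item 3.

*Sufficiency.* Majority with $\pm f_0$ or $\pm l_0$ satisfies (R2), because sums add and each end letter of a shuffle is the corresponding end letter of one of its parts. It is not strict: adding a $0$ at the relevant end of ${+}{-}$ changes the value to $0$. The other functions in items 1 and 3 are strict rules, by Proposition 4. By Proposition 3, it remains to show that the total relation $\succeq_\Phi$ defined by the chosen rules is transitive.

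Inside a large block, $f$ and $l$ give lexicographic combinations of total preorders. In a dichotomous block, let each agent give one point to each world of its upper level. Majority compares the totals, and each tie-break refines this comparison by a total preorder. So transitivity holds inside blocks.

Now take distinct $x,y,z$ with $\beta(x)\le\beta(y)\le\beta(z)$ and $\beta(x)<\beta(z)$. It suffices to show that if they form a cycle under $\succeq_\Phi$, then every agent ties all three.

Suppose that $z\succeq_\Phi x\succeq_\Phi y\succeq_\Phi z$. By the veto, every agent has $z\succeq x$, and hence $z\succeq y$ by admissibility. Since $y\succeq_\Phi z$, (R1) forces every agent to have $y\simeq z$. Every agent then has $y\succeq x$, and $x\succeq_\Phi y$ forces every agent to have $x\simeq y$.

Suppose that $z\succeq_\Phi y\succeq_\Phi x\succeq_\Phi z$. If two of the worlds share a block, exchanging their names gives the previous case. Otherwise the vetoes give $z\succeq y\succeq x$ for every agent. Then $x\succeq_\Phi z$ and (R1) force every agent to tie all three.

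Finally, an operator determines its rules, and these determine the partition. So different choices give different operators. The statement about fusion operators follows from Propositions 3 and 4. ∎

**Proof of Corollary 2.** Suppose that an admissible partition has at least two blocks. Take $x$ in the first block and $z$ in the last. By admissibility, $z\succeq_Ex$ implies that $z$ is maximal for $\succeq_E$, and hence a model of $B(E)$. So the revision is not unbiased.

For an unbiased revision the only block is therefore $W$, which has at least four worlds. It is dichotomous exactly when the revision is drastic. Theorem 4 gives $2$ operators if the revision is not drastic. If it is, the theorem gives $2+9$ operators, of which $2+5$ are fusion operators. The equivalence with dictatorship follows from Theorem 3. ∎
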